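# Transporting tilted causal effects by randomization alone: a sharp threshold and minimax rates with many strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miao, Zhao and Kang (2024) transport a treatment effect from a randomized trial to a target population whose outcome odds are tilted by a factor $\Gamma$. Their root-$n$ guarantees assume i.i.d. sampling and an outcome regression that converges faster than $n^{-1/4}$. For unrestricted discrete covariates, this allows $o(\sqrt n)$ strata. We determine how far the restriction can be relaxed when the source is a finite population of $n$ units with binary outcomes, and the strata, target shares and assignment probabilities are known and satisfy overlap.

Suppose units are assigned independently and each enters a given arm with probability at least $p$, where $p$ and $\Gamma$ are fixed. Root-$n$ estimation over all stratifications is possible if and only if, in both arms,
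$$p>p^*(\Gamma)=\sin^2\Big(\tfrac12\max_{0\le x\le1}\big|\arcsin x-\arcsin x^{\Gamma}\big|\Big).$$
Above the threshold, an explicit unbiased estimator attains this rate without estimating any nuisance function. In general, the minimax mean squared error with $d\le n$ strata is $1/n+d^{2-\alpha}/n^2$, up to powers of $\log d$ in the second term, for an exponent $\alpha\in(0,1]$ that we determine. Finally, designs with identical propensity scores have different rates under a nontrivial tilt. Blocking gives $1/n+d^2/n^2$, whereas a small amount of cluster randomization gives $1/n$.

## 1 Introduction

### 1.1 Motivation: how finely can a sensitivity analysis stratify?

Miao, Zhao and Kang (2024), henceforth MZK, ask what the advertising experiment of Aggarwal et al. (2023) implies for voters in Georgia. They allow the counterfactual odds of voting to differ between the two populations by a factor $\Gamma_a$ in arm $a$, given shared covariates $V$. The target mean is then an average of a nonlinear function of the source regression $\rho_a(V)$.

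The nonlinearity has a price. When $\Gamma_a\ne1$, their Theorem 4.3 requires $\|\hat\rho_a-\rho_a\|^2=o_p(n^{-1/2})$, even if all weights are known. For stratum means on $d$ strata, this error is typically of order $d/n$, so the guarantee covers $d=o(\sqrt n)$. That is ample for the 32 strata in their analysis, but it limits finer adjustment.

MZK also acknowledge, in their Section 6.5.2, that i.i.d. sampling may be unrealistic for such an experiment. A voter file is a fixed list, and the investigator controls only the assignment. In that setting, the Horvitz–Thompson estimator is unbiased and root-$n$ consistent for any number of strata when $\Gamma_a=1$. We ask whether this survives the tilt. The answer depends on whether the assignment probability exceeds an explicit function of $\Gamma_a$.

### 1.2 Related work and our contributions

The tilting model is due to Robins, Rotnitzky and Scharfstein (2000) and was applied to transportability by Dahabreh et al. (2022). Under i.i.d. sampling, Jin and Syrgkanis (2025) show that a squared nuisance error is unavoidable for a broad class of non-affine problems with black-box nuisance estimators. For the average treatment effect with discrete confounders, Zeng et al. (2024) prove the lower bound $1/n+d^2/(n\log n)^2$, and Tan and Syrgkanis (2026) report a matching estimator. These results concern super-population estimands. In finite populations, Sudijono, Dobriban and Tchetgen Tchetgen (2026) and Hull (2026) solve the minimax problem for the sample average treatment effect, which is linear.

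The closest work mathematically concerns lossy population recovery and the distinct elements problem (Dvir et al., 2012; Moitra and Saks, 2013; De, O'Donnell and Servedio, 2017). Polyanskiy, Suresh and Wu (2017) and Polyanskiy and Wu (2019) estimate the fraction of groups that contain a success when each member is seen with probability $p$. They find the squared-error exponent $\min\{1,p/(1-p)\}$, with an elbow at $p=1/2$. This is the limit $\Gamma=\infty$ of our functional. Polyanskiy and Wu also reduce general separable problems to a $\chi^2$ modulus, which must then be evaluated case by case. To our knowledge, neither the elbow nor the exponent was known for any finite $\Gamma\neq1$.

We borrow three tools: unbiased estimation by inverse-probability products (Goodman, 1949; Frank, 1978), Le Cam's method with two priors, and the Hahn-polynomial diagonalization of the beta-binomial model (Diaconis, Khare and Saloff-Coste, 2008; see also Lee and Kennedy, 2026). In the finite-population model of Section 2, our contributions are as follows.

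- **(a)** We construct an unbiased estimator whose variance is $O(1/n)$ for every stratification when $p>p^*(\Gamma)$; see Section 3.
- **(b)** We show that no estimator attains this rate over all stratifications when $p\le p^*(\Gamma)$, equality included; see Section 4.1.
- **(c)** We find the minimax rate for every $d\le n$, up to logarithms. The largest number of strata that permits root-$n$ estimation is $n^{1/(2-\alpha)+o(1)}$; see Section 4.2.
- **(d)** We show that under a tilt the propensity scores no longer determine the rate; see Section 5.

## 2 Transfer learning from a finite source population

### 2.1 Setup: Observed data

The source population has $n$ units. Unit $i$ has known covariates $X_i$, which include the shared covariates $V_i$, and fixed potential outcomes $Y_i^{(0)},Y_i^{(1)}\in\{0,1\}$. The $V_i$ take at most $d\le n$ values, called strata. Stratum $v$ has $N_v\ge1$ units and known share $q_v$ of the target population, with $\sum_vq_v=1$.

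Each unit receives an assignment $A_i\in\{0,1,\varnothing\}$, where $\varnothing$ means that it is not enrolled. We observe $Y_i^{(a)}$ when $A_i=a$. The assignment is the only source of randomness.

**Assumption 2.1 (Independent Assignment).** The $A_i$ are independent, with known probabilities $\pi_{ai}=\mathbb P(A_i=a)\ge p_a$. Here $p_0,p_1>0$ and $p_0+p_1\le1$.

**Assumption 2.2 (Overlap).** For a constant $W\ge1$, we have $q_v\le WN_v/n$ for all $v$.

The probabilities may depend on all of $X_i$. If everyone is enrolled, the source population is the trial itself. Small $p_a$ describes a trial drawn from a much larger list.

### 2.2 Setup: Causal estimand and minimax risk

Let $\rho_a(v)$ be the mean of $Y_i^{(a)}$ over the $N_v$ units in stratum $v$. Applied to this source population, MZK's identification formula (their Theorem 3.1) gives the target average treatment effect $\theta=\theta_1-\theta_0$, where
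$$\theta_a=\sum_vq_v\,g_{\Gamma_a}\{\rho_a(v)\},\qquad g_\Gamma(\rho)=\frac{\Gamma\rho}{\Gamma\rho+1-\rho}.$$
Since $g_{1/\Gamma}(\rho)=1-g_\Gamma(1-\rho)$, recoding the outcome reduces $\Gamma_a<1$ to $\Gamma_a>1$.

We study
$$R(n,d)=\sup\ \inf_{\hat\theta}\ \max_{\{Y_i^{(a)}\}}\ \mathbb E(\hat\theta-\theta)^2 .$$
The supremum is over covariates, target shares and assignment probabilities that satisfy Assumptions 2.1 and 2.2, and the estimator may use all of them. Throughout, $p_a$, $\Gamma_a$ and $W$ are fixed. Positive constants $c,C$ depend only on them and may change from line to line.

## 3 Unbiased estimation without nuisance functions

Fix an arm, suppress $a$, and suppose $\Gamma>1$. Let $Z_i$ indicate assignment to this arm. For a stratum with $N$ units and $K$ successes,
$$g_\Gamma(K/N)=\frac{\Gamma\{1-h(K)\}}{\Gamma-1},\qquad h(K)=\frac{N}{N+(\Gamma-1)K}=N\int_0^\infty\prod_{i=1}^Nf_{Y_i}(t)\,dt, \tag{1}$$
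where $f_0(t)=e^{-t}$ and $f_1(t)=e^{-\Gamma t}$.

The integrand is a product over units, so we can estimate it one factor at a time. Put $s=(f_0+f_1)/2$, $\delta=(f_0-f_1)/2$ and $c_t=\min\{f_0,\ s/(1-p)\}$. Define
$$\hat h=N\int_0^\infty\prod_{i=1}^NU_i(t)\,dt,\qquad U_i(t)=c_t+\frac{Z_i}{\pi_i}\{f_{Y_i}(t)-c_t\}. \tag{2}$$
The estimator $\hat\theta_a$ substitutes $\hat h$ for $h(K)$ in each stratum. It requires one univariate integral per stratum. When $\Gamma_a=1$, we use the Horvitz–Thompson estimator, whose variance is at most $W/(p_an)$.

**Theorem 3.1 (Unbiased Root-$n$ Estimation).** *Suppose Assumptions 2.1 and 2.2 hold and $\Gamma_a>1$. Then $\hat\theta_a$ is unbiased. If $p_a>p^*(\Gamma_a)$, there is $b\in(0,1]$, depending only on $(p_a,\Gamma_a)$, such that for every stratification and all potential outcomes,*
$$\operatorname{Var}(\hat\theta_a)\le\frac{W\Gamma_a^2}{b^4\,p_a\,n}.$$
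*One may take $b=1$ if $p_a\ge1/2$, and $b=1/2$ if $p_a\ge(\Gamma_a-1)^2/4$.*

The bound does not involve $d$. It holds when every stratum has only a few units, so that $\rho_a$ cannot be estimated consistently. Chebyshev's inequality turns it into a finite-sample confidence interval of length $O(n^{-1/2})$.

The threshold satisfies $p^*(1)=0$ and $p^*(1/\Gamma)=p^*(\Gamma)<1/2$. Some rounded values follow.

| $\Gamma$ | 1.01 | 2 | 3 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|
| $p^*(\Gamma)$ | $4\times10^{-6}$ | 0.019 | 0.045 | 0.090 | 0.16 | $\to1/2$ |

Thus a balanced trial that enrolls everyone is above the threshold for every tilt. An arm that contains 1% of the source list is above it at $\Gamma=1.01$ and below it at $\Gamma=2$.

## 4 Limits of estimation

### 4.1 The threshold is sharp

The next result shows that the condition in Theorem 3.1 cannot be weakened by any estimator, biased or not.

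**Theorem 4.1 (Sharp Threshold).** *Under Assumptions 2.1 and 2.2, if $p_a>p^*(\Gamma_a)$ for both arms, then $R(n,d)\asymp1/n$ uniformly over $1\le d\le n$. Otherwise, $nR(n,n)\to\infty$.*

### 4.2 The minimax rate

For $r\in(0,1]$ and $\tau\in[0,1]$, let
$$\Lambda_r(u)=\log\{1+r\sinh^2(u/2)\},\qquad J_r(\tau)=\sup_{u\ge0}\{\tau u-\Lambda_r(u)\}.$$
These are the cumulant generating function and the rate function of a step that equals $\pm1$ with probability $r/4$ each and is otherwise $0$. For $\Gamma>1$, put $r_t=1-e^{-(\Gamma-1)t}$ and $G(\tau)=\inf_{t>0}\{t+J_{r_t}(\tau)\}$. Define
$$H=2G-J_1,\qquad L=J_p-J_1,\qquad \alpha(p,\Gamma)=\min\Big\{1,\ \inf_{0<\tau\le1}\frac{H(\tau)}{L(\tau)}\Big\}. \tag{3}$$
Set $\alpha(p,1/\Gamma)=\alpha(p,\Gamma)$ and $\alpha(p,1)=1$.

**Proposition 4.2 (Properties of the Exponent).** *Let $\Gamma>1$ and $0<p<1$.*

*(i) $\alpha(p,\Gamma)=1$ if and only if $p\ge p^*(\Gamma)$.*

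*(ii) $\alpha(p,\Gamma)\ge\min\{1,p/(1-p)\}$, with convergence to this value as $\Gamma\to\infty$.*

*(iii) $\alpha(p,\Gamma)\to0$ as $p\to0$.*

**Theorem 4.3 (Minimax Rate).** *Let $\alpha=\min_a\alpha(p_a,\Gamma_a)$. Under Assumptions 2.1 and 2.2, for all $1\le d\le n$,*
$$c\Big\{\frac1n+\frac{d^{2-\alpha}}{n^2\log^C(ed)}\Big\}\ \le\ R(n,d)\ \le\ C\Big\{\frac1n+\frac{d^{2-\alpha}\log^C(ed)}{n^2}\Big\}.$$

In words, the admissible number of strata rises from $\sqrt n$ to $n^{1/(2-\alpha)}$, up to logarithms, and no further. The limit $p\to0$ recovers the exponent $1/2$ in MZK's condition. The limit $\Gamma\to\infty$ recovers the exponent of Polyanskiy, Suresh and Wu (2017).

### 4.3 Rationale behind the rate

Expand $h$ in Hahn polynomials on $\{0,\dots,N\}$. At degree $j=\tau N$, the squared coefficient is about $e^{-NH(\tau)}$. Random assignment retains a fraction of about $e^{-NL(\tau)}$ of the information on that component.

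Across $d$ strata, the component is undetectable once $NL(\tau)$ exceeds $\log d$. At that point its squared size is $d^{-H(\tau)/L(\tau)}$. The least favorable populations therefore have strata of size about $\log d$, and (3) selects the worst degree.

## 5 The role of the design

We now fix every propensity score at $p_a$ and vary the dependence within strata. In both designs below, strata are assigned independently, according to a law that depends only on the stratum size $N$.

- **Blocked design.** Arm $a$ receives $\lfloor p_aN\rfloor$ or $\lceil p_aN\rceil$ units, with mean $p_aN$. Given these counts, the allocation is uniformly random.
- **Lightly clustered design.** Fix $0<\varepsilon\le\min(p_0,p_1)/2$ and put $\varepsilon_N=\varepsilon/N$. A recorded draw sends the whole stratum to arm 0 with probability $\varepsilon_N$, and to arm 1 with probability $\varepsilon_N$. Otherwise its units are assigned independently, with probabilities $(p_a-\varepsilon_N)/(1-2\varepsilon_N)$.

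Define $R_{\rm block}$ and $R_{\rm clust}$ in the same way as $R$, with the design fixed.

**Theorem 5.1 (Equal Propensity Scores, Different Rates).** *Suppose Assumption 2.2 holds and $(\Gamma_0,\Gamma_1)\ne(1,1)$. Uniformly over $1\le d\le n$,*
$$R_{\rm block}(n,d)\asymp\frac1n+\frac{d^2}{n^2},\qquad R_{\rm clust}(n,d)\asymp\frac1n .$$
*The second rate is attained by an unbiased estimator, and its constants may depend on $\varepsilon$.*

Without a tilt, the Horvitz–Thompson estimator attains $1/n$ under all three designs. With a tilt, blocking rules out uniformly consistent estimation when $d\asymp n$, even in a balanced trial. Blocking never reveals an entire stratum of moderate size under one arm, and such rare events carry all the information on the highest-degree component of $h$.

## 6 Discussion and future work

For a finite source population with known design and target shares, MZK's condition on the outcome regression is unnecessary for root-$n$ estimation above $p^*(\Gamma)$. Below the threshold, the implied limit on the number of strata can be relaxed by a polynomial factor that Theorem 4.3 identifies.

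These results do not contradict lower bounds under i.i.d. sampling. Our estimand uses the realized stratum means, and for small strata it can differ from its super-population counterpart. As in MZK, the meaning of $\Gamma_a$ also depends on the choice of $V$.

We have not determined the logarithmic factors in Theorem 4.3. In particular, at $p=p^*(\Gamma)$ we show only that the rate is slower than $1/n$ by at most a power of $\log n$. We also make no claim that (2) has the smallest asymptotic variance. Efficient versions that use $X_i$, and continuous outcomes, are natural next steps.

## References

Aggarwal, M., et al. (2023). A 2 million-person, campaign-wide field experiment shows how digital advertising affects voter turnout. *Nature Human Behaviour* 7.

Dahabreh, I. J., et al. (2022). Global sensitivity analysis for studies extending inferences from a randomized trial to a target population. Preprint.

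Darroch, J. N. (1964). On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics* 35.

De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.

Diaconis, P., Khare, K. and Saloff-Coste, L. (2008). Gibbs sampling, exponential families and orthogonal polynomials. *Statistical Science* 23.

Dvir, Z., Rao, A., Wigderson, A. and Yehudayoff, A. (2012). Restriction access. *ITCS*.

Frank, O. (1978). Estimation of the number of connected components in a graph by using a sampled subgraph. *Scandinavian Journal of Statistics* 5.

Goodman, L. A. (1949). On the estimation of the number of classes in a population. *Annals of Mathematical Statistics* 20.

Hull, P. (2026). Robust experimental design and estimation with bounded potential outcomes. arXiv:2608.09812.

Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

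Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Miao, X., Zhao, J. and Kang, H. (2024). Transporting causal effects from a randomized trial without "transportability:" a case study of political advertising during U.S. elections. arXiv:2411.01100.

Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Robins, J. M., Rotnitzky, A. and Scharfstein, D. O. (2000). Sensitivity analysis for selection bias and unmeasured confounding in missing data and causal inference models. In *Statistical Models in Epidemiology, the Environment, and Clinical Trials*. Springer.

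Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). Sharp minimax theory for randomized experiments. arXiv:2608.13822.

Tan, J. and Syrgkanis, V. (2026). CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511.

Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

---

# Supplementary Materials

We work with one arm and take $\Gamma>1$ unless stated otherwise. Section A analyzes the unbiased estimator. Sections B and C diagonalize the problem and estimate its spectrum. Sections D and E prove the minimax results.

## A Details and Proofs for the Unbiased Estimator

### A.1 The threshold

For $t>0$, define
$$M(t)=\max_{x\ge1}\frac{(s+\delta x)^2}{1-p+px^2}=\begin{cases}f_0^2,&(1-p)\delta\le ps\quad\text{(case 1)},\\[2pt] \dfrac{s^2}{1-p}+\dfrac{\delta^2}{p},&(1-p)\delta>ps\quad\text{(case 2)}.\end{cases}$$
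The second equality holds because the ratio increases up to $x=(1-p)\delta/(ps)$ and then decreases. Since $\delta/s=\tanh\{(\Gamma-1)t/2\}$, case 1 holds for all $t\le t_0:=2p/(\Gamma-1)$.

**Lemma A.1.** *Let $\omega(t)=(\arcsin f_0-\arcsin f_1)/2$. Then $M(t)-1$ has the same sign as $\sin^2\omega(t)-p$. If $p>p^*(\Gamma)$, there is $b\in(0,1]$ with $M(t)\le e^{-2bt}$ for all $t>0$. The values of $b$ in Theorem 3.1 are valid.*

*Proof.* Let $\sigma=(\arcsin f_0+\arcsin f_1)/2$. Then $s=\sin\sigma\cos\omega$ and $\delta=\cos\sigma\sin\omega$. As $\sigma+\omega<\pi/2$, we have
$$\tan^2\omega<\delta/s<\cot^2\sigma .$$
In case 1, $p/(1-p)>\tan^2\omega$. Hence $p>\sin^2\omega$, and also $M=f_0^2<1$. In case 2, $p/(1-p)<\cot^2\sigma$. Hence $p<\cos^2\sigma$, and expansion gives
$$M-1=\frac{(\sin^2\omega-p)(\cos^2\sigma-p)}{p(1-p)}.$$
This proves the sign claim. Note that $p^*(\Gamma)=\max_{t>0}\sin^2\omega(t)$.

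In case 2, $s^2/(1-p)\le s^2+s\delta\le f_0^2$. Also $2\delta\le(\Gamma-1)te^{-t}$. So in both cases
$$M(t)\le e^{-2t}\{1+(\Gamma-1)^2t^2/(4p)\}. \tag{A.1}$$
If $p>p^*$, the continuous function $-\log M(t)/(2t)$ is positive, equals 1 on $(0,t_0]$, and has lower limit at least 1 at infinity. Its infimum $b$ therefore lies in $(0,1]$.

If $p\ge1/2$, case 1 always holds, so $b=1$. If $p\ge(\Gamma-1)^2/4$, then (A.1) and $1+t^2\le e^t$ give $M\le e^{-t}$. $\square$

### A.2 Proof of Theorem 3.1

The $U_i(t)$ are independent, have means $f_{Y_i}(t)$, and are $O(e^{-t})$. Unbiasedness follows from (1).

Since $c_t\in[f_1,f_0]$, we have $\operatorname{Var}U_i\le4\delta^2/p$. Moreover,
$$\mathbb EU_i^2\le f_{Y_i}^2+\frac{1-p}{p}(f_{Y_i}-c_t)^2\le M(t).$$
To check the last inequality in case 2, substitute $c_t=s/(1-p)$ and $f_{Y_i}=s\pm\delta$. The cross terms cancel and equality holds. In case 1, $c_t=f_0$, and the two possible values are $f_0^2$ and $f_1^2+4\delta^2(1-p)/p\le f_1^2+4s\delta=f_0^2$.

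Telescoping $\prod_i\mathbb EU_i^2-\prod_i(\mathbb EU_i)^2$ gives
$$\operatorname{Var}\prod_iU_i(t)\le\frac{4N\delta^2}{p}M(t)^{N-1}\le\frac Np(\Gamma-1)^2t^2e^{-2bNt}.$$
By Minkowski's inequality,
$$\operatorname{sd}(\hat h)\le N\sqrt{N/p}\,(\Gamma-1)\int_0^\infty te^{-bNt}\,dt=\frac{\Gamma-1}{b^2\sqrt{pN}}.$$
Strata are independent, and $\sum_vq_v^2/N_v\le W/n$. The variance bound follows from (1). $\square$

### A.3 A truncated estimator

Let $\hat h^\circ$ be (2) with the integral restricted to $(0,t_0]$. On that interval $M=e^{-2t}$. Hence, for every $p\in(0,1)$, the same argument gives
$$\operatorname{Var}\hat h^\circ\le\frac{(\Gamma-1)^2}{pN},\qquad \eta(K):=h(K)-\mathbb E\hat h^\circ=h(K)e^{-t_0\{N+(\Gamma-1)K\}}\le e^{-Nt_0}. \tag{A.2}$$

## B Diagonalization and a General Lower Bound

### B.1 Hahn polynomials

Let $\vartheta$ be uniform on $[0,\pi]$, so that $P=\sin^2(\vartheta/2)$ is $\mathrm{Beta}(\frac12,\frac12)$. Given $\vartheta$, let $B_1,B_2,\dots$ be i.i.d. Bernoulli$(P)$, and put $K_m=B_1+\dots+B_m$. The law of $K_N$ is
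$$\nu(K)=4^{-N}\binom{2K}{K}\binom{2N-2K}{N-K}\ge\frac1{2N},$$
where we used $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$ for $k\ge1$.

The functions $T_0=1$ and $T_j=\sqrt2\cos j\vartheta$ are the orthonormal polynomials in $P$. Define
$$\varphi_{m,j}(k)=\mathbb E(T_j\mid K_m=k),\qquad \ell_{m,j}=\frac{m!^2}{(m-j)!\,(m+j)!},$$
with $\ell_{m,j}=0$ for $j>m$.

Consider a stratum of size $N$ under any design that is exchangeable within the stratum. Let $m$ be the number of its units in the arm, and $k$ the number of observed successes. For $0\le j\le N$, put
$$e_j(K)=\frac{\varphi_{N,j}(K)}{\sqrt{\ell_{N,j}}},\qquad\psi_j=\frac{\varphi_{m,j}(k)}{\sqrt{\ell_{N,j}}},\qquad\lambda_j=\frac{\mathbb E\,\ell_{m,j}}{\ell_{N,j}} .$$
The *base prior* draws the outcomes of the stratum as $(B_1,\dots,B_N)$.

**Lemma B.1.** *(i) The $e_j$ form an orthonormal basis of $L^2(\nu)$, with $e_0=1$ and $|e_j|\le\sqrt{2N}$.*

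*(ii) Under the base prior, $\mathbb E\{e_j(K)\mid\text{data}\}=\psi_j$ and $\mathbb E\psi_j\psi_{j'}=\lambda_j1\{j=j'\}$.*

*(iii) For fixed outcomes with $K$ successes, $\mathbb E\psi_j=\lambda_je_j(K)$ and $\mathbb E\psi_j^2\le2N\lambda_j$.*

*Proof.* Fix $m$. The operator $\phi\mapsto\mathbb E[\mathbb E\{\phi(P)\mid K_m\}\mid P]$ is self-adjoint. The posterior of $P$ is $\mathrm{Beta}(K_m+\frac12,m-K_m+\frac12)$. So the operator maps $P^j$ to a polynomial of degree at most $j$, whose coefficient of $P^j$ is
$$\frac{m(m-1)\cdots(m-j+1)}{(m+1)\cdots(m+j)}=\ell_{m,j}.$$
It follows that $T_j$ is an eigenfunction with eigenvalue $\ell_{m,j}$, and that
$$\mathbb E\{\varphi_{m,j}(K_m)\varphi_{m,j'}(K_m)\}=\ell_{m,j}1\{j=j'\}. \tag{B.1}$$
Taking $m=N$ and using $\nu\ge1/(2N)$ proves (i).

By sufficiency, $\varphi_{N,j}(K_N)=\mathbb E(T_j\mid B_1,\dots,B_N)$. Its conditional mean given any $m$ of the $B_i$, with sum $k$, is therefore $\varphi_{m,j}(k)$. Together with (B.1), this proves (ii).

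By exchangeability, the mean of $\psi_j$ for fixed outcomes depends only on $K$. By (ii), its inner product with $e_{j'}$ in $L^2(\nu)$ is $\mathbb E\psi_j\psi_{j'}$. So it equals $\lambda_je_j(K)$. Finally, the second moment for fixed outcomes has $\nu$-average $\lambda_j$, and $\nu\ge1/(2N)$. $\square$

We write $h=\sum_{j=0}^Nh_je_j$.

### B.2 Lower bounds

The next lemma applies to the two designs of Section 5 and to independent assignment with $\pi_{ai}=p_a$. We write $R$ for the corresponding minimax risk.

**Lemma B.2.** *(i) $R(n,d)\ge c/n$. This also holds when $\Gamma=1$.*

*(ii) Let $N,D\ge1$ satisfy $ND\le n$ and $D+1\le d$. Suppose that $\Delta=\sum_{j=1}^Nx_je_j$ satisfies $\max|\Delta|\le1/2$ and $8D\sum_jx_j^2\lambda_j\le1$. Then*
$$\sqrt{R(n,d)}\ge\frac{ND}{2n}\Big(\Big|\sum_{j=1}^Nx_jh_j\Big|-\frac1{\sqrt D}\Big).$$

*Proof.* Take $X_i=V_i$ and $q_v=N_v/n$. Set all outcomes in the other arm to zero, so that $\theta=\pm\theta_a$.

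(i) Use one stratum with i.i.d. Bernoulli$(1/2)$ outcomes. Given the data, $K$ equals $k$ plus a $\mathrm{Bin}(n-m,1/2)$ variable. Since $g_\Gamma'\ge1/\Gamma$, the posterior variance of $\theta_a$ is at least $(n-m)/(4\Gamma^2n^2)$. The Bayes risk is thus at least $(1-p)/(4\Gamma^2n)$.

(ii) Use $D$ strata of size $N$. Place any remaining units in one further stratum with zero outcomes. Under the prior $\pm$, the $D$ strata are independent, each with density $1\pm\Delta(K)$ relative to the base prior.

By Lemma B.1(ii), the data from one stratum have density $1\pm\Psi$ relative to their base law, where $\Psi=\sum_jx_j\psi_j$ and $|\Psi|\le1/2$. The $\chi^2$ divergence between these two laws is
$$\mathbb E\frac{4\Psi^2}{1-\Psi}\le8\sum_jx_j^2\lambda_j\le\frac1D .$$
The Kullback–Leibler divergence for the full data is therefore at most 1. By Pinsker's inequality, the total variation distance is below $3/4$.

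Let $\bar\theta_\pm$ be the prior means of $\theta$. By (1),
$$\zeta:=|\bar\theta_+-\bar\theta_-|/2\ge\frac{ND}n\Big|\sum_jx_jh_j\Big|.$$
For any estimator, $(\hat\theta-\bar\theta_+)^2+(\hat\theta-\bar\theta_-)^2\ge2\zeta^2$. Integrating against the minimum of the two laws gives $\max_\pm\mathbb E_\pm(\hat\theta-\bar\theta_\pm)^2\ge\zeta^2/4$.

Under either prior, $\operatorname{sd}(\theta)\le N\sqrt D/(2n)$. The triangle inequality in $L^2$ completes the proof. $\square$

## C The Spectrum under Independent Assignment

In this section $m\sim\mathrm{Bin}(N,p)$.

### C.1 Coefficients and eigenvalues

Let $w_{N,j}(r)$ be the probability that $N$ independent steps with cumulant generating function $\Lambda_r$ sum to $j$. One step has characteristic function $1-r\sin^2(\vartheta/2)$. Fourier inversion gives
$$w_{N,j}(r)=\mathbb E\{\cos(j\vartheta)(1-rP)^N\}.$$

In particular, $w_{m,j}(1)=4^{-m}\binom{2m}{m+j}$, so $\ell_{m,j}=w_{m,j}(1)/w_{m,0}(1)$. Averaging $(1-P)^m$ over $m$ gives $(1-pP)^N$. Since $1/(2\sqrt N)\le w_{m,0}(1)\le1$ for $m\le N$,
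$$1\le\frac{\ell_{N,j}}{w_{N,j}(1)}\le2\sqrt N,\qquad1\le\frac{\lambda_j\ell_{N,j}}{w_{N,j}(p)}\le2\sqrt N. \tag{C.1}$$

By (1), $\mathbb E\{h(K_N)\mid\vartheta\}=N\int_0^\infty e^{-Nt}(1-r_tP)^Ndt$. Hence
$$h_0=\beta_0,\qquad h_j=\frac{\sqrt2\,\beta_j}{\sqrt{\ell_{N,j}}}\ \ (j\ge1),\qquad\text{where}\quad\beta_j=N\int_0^\infty e^{-Nt}w_{N,j}(r_t)\,dt>0. \tag{C.2}$$

**Lemma C.1.** *Uniformly over $0\le j\le N$, both $h_j^2e^{NH(j/N)}$ and $\lambda_je^{NL(j/N)}$ lie between $(N+1)^{-C}$ and $(N+1)^C$.*

*Proof.* Put $\tau=j/N$. We first show that
$$e^{-NJ_r(\tau)}/(2N+1)\le w_{N,j}(r)\le e^{-NJ_r(\tau)}. \tag{C.3}$$
For $j=N$, we have $w_{N,N}(r)=(r/4)^N=e^{-NJ_r(1)}$. For $j<N$, tilt the steps to have mean $\tau$. Then $w_{N,j}(r)$ is $e^{-NJ_r(\tau)}$ times the tilted probability that the sum equals $j$.

The polynomial $r/4+(1-r/2)z+(r/4)z^2$ has negative real roots. So the tilted sum plus $N$ is a sum of $2N$ independent Bernoulli variables. If such a sum has an integer mean, that mean is a mode (Darroch, 1964). The tilted probability is thus at least $1/(2N+1)$, which proves (C.3).

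Since $J_r\ge0$, (C.3) gives
$$\beta_j\le Ne^{-(N-1)G(\tau)}\int_0^\infty e^{-t}dt\le Ne^{G(1)}e^{-NG(\tau)}.$$
Conversely, $J_{r_t}(\tau)$ is nonincreasing in $t$. Restricting (C.2) to $[t,\infty)$ gives $\beta_j\ge e^{-N\{t+J_{r_t}(\tau)\}}/(2N+1)$ for every $t>0$. Hence $\beta_j\ge e^{-NG(\tau)}/(2N+1)$. Combining these bounds with (C.1)–(C.3) proves the lemma. $\square$

### C.2 Proof of Proposition 4.2

We first compare rate functions. Let $0<\tau<1$, $u=J_p'(\tau)$ and $y=\tanh(u/2)$. Then
$$\tau=\Lambda_p'(u)=\frac{py}{1-(1-p)y^2}.$$
The subtraction formula for $\tanh$ gives
$$J_1'(\tau)=2\operatorname{artanh}\tau=u-2\operatorname{artanh}\{(1-p)y\}.$$
By convexity of $\operatorname{artanh}$ on $[0,1)$,
$$J_1'(\tau)<J_p'(\tau)\le J_1'(\tau)/p. \tag{C.4}$$
So $L$ is strictly increasing, with $L(0)=0$ and $L(1)=\log(1/p)$.

(i) For $x=\cosh(u/2)$, we have
$$e^{-t+\Lambda_{r_t}(u/2)}=s+\delta x,\qquad e^{\Lambda_p(u)}=1-p+px^2. \tag{C.5}$$
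Since $H-L=2G-J_p$, exchanging infima and applying Legendre duality gives
$$\begin{aligned}\inf_{0\le\tau\le1}(H-L)&=\inf_{t>0,\,u\ge0}\ \inf_{0\le\tau\le1}\{2t+2J_{r_t}(\tau)-\tau u+\Lambda_p(u)\}\\&=\inf_{t>0,\,u\ge0}\{2t-2\Lambda_{r_t}(u/2)+\Lambda_p(u)\}=-\sup_{t>0}\log M(t).\end{aligned}$$
As $H(0)=L(0)=0$, we have $\alpha=1$ if and only if $M\le1$ everywhere. By Lemma A.1, this is equivalent to $p\ge p^*(\Gamma)$.

(ii) Since $G\ge J_1$, (C.4) gives $H\ge J_1\ge pL/(1-p)$. It also gives $J_r\le J_1/r$, so $G\to J_1$ pointwise as $\Gamma\to\infty$. Finally, $J_r(\tau)\sim\tau^2/r$ as $\tau\to0$, so $J_1(\tau)/L(\tau)\to p/(1-p)$.

(iii) We have $\alpha\le H(1)/\log(1/p)$, and $H(1)$ does not depend on $p$. $\square$

## D Proofs of the Minimax Results

### D.1 Upper bound in Theorem 4.3

It suffices to treat each arm with $\Gamma>1$, using its own exponent $\alpha$. Retain each observed unit independently with probability $p/\pi_i$, so that every inclusion probability equals $p$. Averaging the final estimator over this extra randomness can only reduce its risk. Put $N_0=\lceil2\log(ed)/t_0\rceil$.

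*Large strata.* When $N_v>N_0$, use $\hat h^\circ$. By (A.2), these strata contribute variance at most $C/n$. Each contributes bias at most $C(N_v/n)e^{-N_vt_0}\le C/(nd)$, for a total of at most $C/n$.

*Small strata.* When $N=N_v\le N_0$, use
$$\tilde h=\sum_{j:\ \lambda_j\ge1/d}h_j\psi_j/\lambda_j .$$
Since $H\ge\alpha L$, Lemma C.1 gives $h_j^2\le(N+1)^C\lambda_j^\alpha$. By Lemma B.1 and $\alpha\le1$,
$$|\mathbb E\tilde h-h(K)|\le\sqrt{2N}\sum_{\lambda_j<1/d}|h_j|\le(N+1)^Cd^{-\alpha/2},$$
$$\operatorname{sd}(\tilde h)\le\sqrt{2N}\sum_{\lambda_j\ge1/d}\frac{|h_j|}{\sqrt{\lambda_j}}\le(N+1)^Cd^{(1-\alpha)/2}.$$
There are at most $d$ such strata, they are independent, and each has $q_v\le WN_0/n$. Their total squared bias and total variance are both at most $C\log^C(ed)\,d^{2-\alpha}/n^2$. $\square$

### D.2 Lower bound in Theorem 4.3

If $\alpha=1$ or $d$ is bounded, Lemma B.2(i) suffices. So take an arm that attains $\alpha<1$, and let $d$ be large.

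*Choice of $\tau$.* Define $u_0>0$ by $\sinh^2(u_0/2)=1/(\Gamma-1)$. Then $\Lambda_{r_t}(u_0)\le r_t/(\Gamma-1)\le t$, so $G(\tau)\ge u_0\tau$. Since $J_p(\tau)=O(\tau^2)$, we have $H>L$ on some interval $(0,\tau_0)$.

Choose $\tau$ with
$$H(\tau)\le(\alpha+1/\log d)L(\tau)<L(\tau).$$
Then $\tau\ge\tau_0$, and so $0<L(\tau_0)\le L(\tau)\le\log(1/p)$.

*Rounding.* Let $j=\lfloor\tau N\rfloor$. By (C.4), for $r\in\{p,1\}$,
$$0\le J_r(\tau)-J_r(j/N)\le\frac1r\int_{1-1/N}^12\operatorname{artanh}x\,dx\le\frac{\log(2eN)}{rN}.$$
Also $G(j/N)\le G(\tau)$. Lemma C.1 therefore gives a constant $C_1$, independent of $\tau$ and $N$, such that
$$\lambda_j\le(N+1)^{C_1}e^{-NL(\tau)},\qquad h_j^2\ge(N+1)^{-C_1}e^{-NH(\tau)}.$$

*Choice of $N$.* Take
$$N=\Big\lceil\frac{\log d+(C_1+1)\log\log d}{L(\tau)}\Big\rceil\asymp\log d,\qquad D=\Big\lfloor\frac{d-1}N\Big\rfloor .$$
For large $d$, we have $j\ge1$, $\lambda_j\le1/d$, $h_j^2\ge d^{-\alpha}(\log d)^{-C}$ and $ND\ge d/2$.

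Apply Lemma B.2(ii) with $\Delta=e_j/\sqrt{8N}$. Its conditions hold by Lemma B.1(i) and $D\lambda_j\le1$. We obtain
$$\sqrt{R(n,d)}\ge\frac d{4n}\Big\{d^{-\alpha/2}(\log d)^{-C}-C\sqrt{\frac{\log d}d}\Big\}.$$
The second term is negligible because $\alpha<1$. Combining this with Lemma B.2(i) completes the proof. $\square$

### D.3 Proof of Theorem 4.1

Above the threshold, apply Theorem 3.1 and Lemma B.2(i). If $p<p^*(\Gamma)$ in some arm, apply Proposition 4.2(i) and Theorem 4.3. It remains to treat $p=p^*(\Gamma)$.

Let $Q_N=\sum_{j=1}^Nh_j^2/\lambda_j$. We first show that $Q_N\to\infty$.

By Lemma A.1, $M\le1$ everywhere and $M(t_*)=1$ for some $t_*>0$. Let $x=\cosh(u/2)$ attain the maximum that defines $M(t_*)$. With this $x$ fixed, put
$$F(t)=\frac{s+\delta x}{\sqrt{1-p+px^2}}.$$
This smooth positive function attains its maximum, 1, at $t_*$. Hence $F(t)\ge1-C(t-t_*)^2$ near $t_*$, and $\int_0^\infty F^Ndt\ge c/\sqrt N$ for large $N$.

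Extend $\beta_j$, $\lambda_j$ and $\ell_{N,j}$ evenly to $-N\le j\le N$. By (C.1), (C.2) and (C.5),
$$\sum_j\beta_je^{ju/2}=N\int_0^\infty(s+\delta x)^Ndt,\qquad\sum_j\lambda_j\ell_{N,j}e^{ju}\le2\sqrt N(1-p+px^2)^N.$$
The Cauchy–Schwarz inequality gives
$$h_0^2+Q_N=\sum_{j=-N}^N\frac{\beta_j^2}{\lambda_j\ell_{N,j}}\ge\frac{N^2\big(\int_0^\infty F^Ndt\big)^2}{2\sqrt N}\ge c\sqrt N .$$
Since $0<h_0\le1$, we conclude that $Q_N\to\infty$.

Now fix $N\ge2$ and let $D=\lfloor n/N\rfloor$. Take $x_j=h_j/(\lambda_j\sqrt{8DQ_N})$. Then $8D\sum_jx_j^2\lambda_j=1$, and $\max|\Delta|\to0$ as $n\to\infty$. Lemma B.2(ii) yields
$$\liminf_{n\to\infty}\sqrt{nR(n,n)}\ge\frac{\sqrt N}2\Big(\sqrt{Q_N/8}-1\Big).$$
Letting $N\to\infty$ proves the claim. $\square$

## E Proof of Theorem 5.1

Lemma B.2(i) gives the lower bound $c/n$ for both designs.

An arm with $\Gamma=1$ is handled by the Horvitz–Thompson estimator, which is $m/(pN)$ times the sample mean in each stratum. Given $m$, the sample is a simple random sample, and $\operatorname{Var}m\le CN$ under both designs. So this estimator is unbiased, with variance at most $C/N$. We now take $\Gamma>1$.

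### E.1 The blocked design

For the upper bound, use $g_\Gamma(k/m)$ when $N\ge2/p$, and zero otherwise. In the first case $m\ge pN/2$. Given $m$, the sample mean is unbiased with variance at most $1/(4m)$. Since $g_\Gamma$ has two bounded derivatives on $[0,1]$, the bias and variance are both at most $C/N$. The same bounds hold trivially when $N<2/p$. Summing with weights $q_v\le WN_v/n$ gives total bias at most $Cd/n$ and variance at most $C/n$.

For the lower bound, fix $N\ge1/(1-p)$. Then $m<N$ always, so $\lambda_N=0$. On the other hand, $h_N>0$ by (C.2), whose coefficients do not depend on the design. Apply Lemma B.2(ii) with $\Delta=e_N/\sqrt{8N}$ and $D=\lfloor(d-1)/N\rfloor$. This gives $R_{\rm block}\ge cd^2/n^2$ for large $d$. Bounded $d$ is covered by the bound $c/n$.

### E.2 The lightly clustered design

When the units of a stratum are assigned independently, each enters arm $a$ with probability at least $p_a/2$. Construct $\hat h^\circ$ with these probabilities and with $p=p_a/2$, and let $\eta$ be as in (A.2). Define
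$$\check h=\begin{cases}\hat h^\circ,&\text{if the units are assigned independently},\\ 2\{h(K)-\eta(K)\}+\eta(K)/\varepsilon_N,&\text{if the draw sends the stratum to arm }a,\\ 0,&\text{if the draw sends it to the other arm}.\end{cases}$$
This is a statistic, because $K$ is observed in the second case. Its mean is
$$(1-2\varepsilon_N)(h-\eta)+2\varepsilon_N(h-\eta)+\eta=h.$$
Using $0\le\eta\le h\le1$ and (A.2),
$$\operatorname{Var}\check h\le\operatorname{Var}\hat h^\circ+\eta^2+\varepsilon_N(1+\eta/\varepsilon_N)^2+\varepsilon_N\le C/N,$$
where $C$ may depend on $\varepsilon$. Summing over the independent strata gives variance at most $C/n$. $\square$
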